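\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\cmax}{C_{\max}}

\title{A $5/2$ lower bound and a $(2+3/4)$-approximation for monotone
list scheduling with a single orthogonal resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monotone list scheduling with a single orthogonal resource}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A list scheduler sorts the jobs by some criterion and keeps starting the
first waiting job that fits. We ask how much the criterion can help to
minimize the makespan of independent jobs that run on $m$ identical
machines and share one renewable resource. Every list guarantees the ratio
$3-\frac3m$. Naruszko, Przybylski and Rz\k{a}dca reached $2\frac56$ in
log-linear time with an algorithm that is not a list scheduler. We consider
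fixed criteria that compare jobs by processing time and resource requirement
and are monotone, i.e.\ increasing either value never lowers the priority.
We prove that each of them has a worst-case ratio of at least
$\frac52-\frac{35}{m}$. We also prove that one of them is a log-linear
$2\frac34$-approximation. Finally, we show that the ratio $2\frac56$ of the
earlier algorithm is tight, even if it is combined with the
highest-requirement-first heuristic.
\end{abstract}

\section{Introduction}

Jobs in a computing cluster often need a share of a common pool, such as a
burst buffer, in addition to a processor. The usual way to handle such an
orthogonal resource is list scheduling. The queue is sorted once, and a job
that does not fit may be overtaken by jobs that do. The only design choice
is the sorting criterion.

Garey and Graham~\cite{GG} proved that every list gives a
$(3-\frac3m)$-approximation of the makespan on $m$ machines. Naruszko,
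Przybylski and Rz\k{a}dca~\cite{NPR} obtained the ratio $2\frac56$ in
log-linear time. Their algorithm has four steps and sometimes leaves the
resource idle on purpose. In their simulations, however, it lost to plain
list scheduling in the order of Highest Resource Requirement (HRR), and
they suggested combining the two. This raises two questions. Can a sorting
criterion alone improve on their guarantee? If so, by how much?

We study these questions for \emph{monotone} criteria. Such a criterion is
a fixed order on the pairs (processing time, resource requirement) in which
a job never loses priority by becoming longer or more demanding. Examples
are HRR, Longest Processing Time (LPT), largest area first, and weighted or
lexicographic mixtures of these.

Our main contribution is a lower bound: every monotone criterion has a
worst-case ratio of at least $\frac52-\frac{35}{m}$
(Theorem~\ref{thm:lower}). It needs no complexity assumption, and the
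criterion may depend on $m$. We then show that the constant $\frac52$ is
within $\frac14$ of the truth. The criterion that puts first the jobs
needing more than half of the resource, in the HRR order, and sorts the rest
by LPT, is a log-linear $2\frac34$-approximation (Theorem~\ref{thm:upper}).
To our knowledge, no criterion was previously known to have a ratio bounded
away from $3$. Hence monotone list scheduling does improve on $2\frac56$, by
at least $\frac1{12}$ and, as $m$ grows, by at most $\frac13$. We do not
determine the exact constant. In contrast, neither a better analysis of the
algorithm of~\cite{NPR} nor its combination with HRR can lower the constant
$2\frac56$ (Theorem~\ref{thm:tight}).

Sec.~\ref{sec:pd} gives the definitions and discusses earlier results.
Sec.~\ref{sec:lb} proves the lower bound, and Sec.~\ref{sec:aa} the upper
bound. Sec.~\ref{sec:ex} presents the tight example, and Sec.~\ref{sec:co}
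lists what remains open.

\section{Problem definition and related work}
\label{sec:pd}

There are $m$ identical machines, one renewable resource whose capacity is
normalized to $1$, and $n$ independent non-preemptable jobs. Job $i$ occupies
one machine and $r_i\in[0,1]$ of the resource for $p_i>0$ time units. All
numbers are rational. We call $p_i$ the \emph{length} and $(p_i,r_i)$ the
\emph{type} of job~$i$. At any moment at most $m$ jobs may run, and their
requirements may sum to at most $1$. The goal is to minimize the makespan
$\cmax$, whose optimal value is $\opt$. This is the problem
$\mathrm{P}|\mathit{res}1{\cdot}{\cdot}|\cmax$.

A \emph{list scheduler} acts at moment $0$ and at every completion time. It
first releases all the jobs that have just completed. Then it scans all the
waiting jobs in the order of the list, and starts each job for which there
is a free machine and enough free resource. This is the scheduler used
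in~\cite{GG,NPR}.

For a given $m$, a \emph{criterion} is a strict total order $\prec$ on all
the types. The list is sorted so that a job comes earlier when its type is
$\prec$-smaller. The criterion is \emph{monotone} if
\[
p\ge p'\ \text{ and }\ r\ge r'\quad\Longrightarrow\quad (p,r)\preceq(p',r').
\]
Its \emph{ratio} is the supremum of $\cmax/\opt$ over the instances with $m$
machines. A monotone rule with ties, such as LPT, becomes a monotone
criterion when ties are resolved by larger $p$ and then by larger $r$. Our
lower bound therefore applies also to such rules with arbitrary
tie-breaking.

Without the resource, sorting helps a lot, as LPT has the ratio
$\frac43-\frac1{3m}$~\cite{Graham}. With the resource, the bound $3-\frac3m$
for arbitrary lists is tight~\cite{GG}. The closest study of particular
lists is by Krause, Shen and Schwetman~\cite{KSS}. For jobs of unit length
and large $m$, they showed that the asymptotic ratio approaches
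$\frac{27}{10}$ for arbitrary lists and $2$ for HRR.

Lower bounds for whole classes of lists are known in other models. Orders
fixed on all possible jobs were formalized by Borodin, Nielsen and
Rackoff~\cite{BNR}. For parallel jobs with release dates, no list guarantees
a ratio below $2$~\cite{Johannes}. With $d$ resources and precedence
constraints, local priorities cannot guarantee a ratio below $d$~\cite{PSR}.
Our instances have one resource, no release dates and no precedence
constraints.

More elaborate algorithms achieve better ratios. There is a
$(2+\varepsilon)$-approximation~\cite{NW}, an asymptotic FPTAS~\cite{JMR},
and a $(\frac32+\varepsilon)$-approximation based on enumeration and linear
programming~\cite{JR}. A ratio below $\frac32$ is impossible in polynomial
time unless $\mathrm{P}=\mathrm{NP}$ (see~\cite{JR}). If the number of
machines is unlimited, a schedule of length $\frac43\opt+\max_ip_i$ can be
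found in log-linear time~\cite{EJOP}. Theorem~\ref{thm:lower} thus separates
monotone list scheduling from what is achievable in polynomial time.

\section{Lower bound}
\label{sec:lb}

In this section we fix $m\ge24$ and a monotone criterion $\prec$. We put
\[
k=\lfloor m/4\rfloor\ge6,\qquad s=\frac1{2k},\qquad
\varepsilon=\frac{s}{11},\qquad \tau=\frac1{m^2}.
\]
As in~\cite{NPR}, a job is \emph{heavy} if $r_i>\frac12$.

\subsection{The idea}

Monotonicity says nothing about a short job with a high requirement against
a long job with a low one. We show that every way of deciding such pairs
can be punished. We use three levels of requirement, $\tau<s<0.51$.
\begin{enumerate}[label=\textbf{Case \arabic*.},leftmargin=1.5cm]
\item At some time scale, a short job of level $s$ precedes a long job of
level $\tau$. Then short jobs exhaust the resource for about $\opt$, other
jobs occupy all the machines for about $\frac12\opt$, and a job of length
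$\opt$ is still waiting.
\item At some time scale, a short heavy job precedes a long job of level
$s$. Then the two delays occur in the opposite order.
\item Length always wins. Then we can dictate the order of the three
levels by choosing the lengths.
\end{enumerate}
The instance for Case~3 follows the unit-length examples of~\cite{KSS}. The
other two use overtaking. A high-priority job leaves a gap in the resource
that only low-priority jobs can use, and these jobs then take all the
machines.

\subsection{The analysis of the instances}

\begin{proposition}
\label{prop:one}
If $(\varepsilon q,s)\prec(q,\tau)$ for some $q>0$, then the ratio is at
least $\frac52-\frac2k$.
\end{proposition}

\begin{proof}
We measure time in units of $q$. The instance consists of
\begin{itemize}
\item $k(k-1)$ \emph{blockers} of length $\frac1k$, each with requirement
$\frac1k$, except for one with requirement $\frac1k-\frac\tau2$;
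\item $k+1$ \emph{long jobs} of type $(1,\tau)$;
\item $m-k$ \emph{half jobs} of type $(\frac12,\frac{\tau}{2m})$.
\end{itemize}
Each blocker has length at least $\varepsilon$ and requirement at least $s$.
By the assumption and monotonicity, the list has the three groups in the
above order, and the exceptional blocker is the last in its group.

The blockers run in $k-1$ rounds of $k$ jobs. The first $k-2$ rounds use the
whole resource. The last round starts at $1-\frac2k$ and leaves $\frac\tau2$
free. No long job fits in this gap, but all the half jobs do. They occupy the
other $m-k$ machines until $\frac32-\frac2k$. At $1-\frac1k$, the machines of
the blockers are taken by $k$ long jobs. The last long job starts at
$\frac32-\frac2k$, so $\cmax=\frac52-\frac2k$.

For a schedule of length $1$, put $k$ blockers on each of $k-1$ machines,
each long job on its own machine, and two half jobs per machine. This needs
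$2k+\lceil\frac{m-k}2\rceil\le m$ machines and at most
$\frac{k-1}k+(k+2)\tau\le1$ of the resource. \qed
\end{proof}

\begin{proposition}
\label{prop:two}
If $(\varepsilon q,0.51)\prec(q,s)$ for some $q>0$, then the ratio is at
least $\frac52-\frac{15}{2k}$.
\end{proposition}

\begin{proof}
Again we measure time in units of $q$. The instance consists of
\begin{itemize}
\item \emph{gates} $0,1,\dots,10$, where gate $i$ has type
$(\varepsilon,\,1-\frac s4-\frac{is}2)$;
\item $2k-3$ \emph{long jobs} of type $(1,s)$;
\item $10$ \emph{holders} of type $(\frac12,\frac s2)$;
\item $m-11$ \emph{half jobs} of type $(\frac12,\frac{s}{4(m-11)})$;
\item $20k$ \emph{fillers} of type $(s,\frac s2)$.
\end{itemize}
Since $s\le\frac1{12}$, each gate requires more than $0.51$. So the list
begins with gates $0,\dots,10$, followed by the long jobs and then by the
holders. The order of the last two groups will not matter.

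At moment $0$, gate $0$ starts and leaves $\frac s4$ free. Only the half jobs
fit, and they fill this gap exactly. At moment $i\varepsilon$, for
$i=1,\dots,10$, gate $i$ replaces gate $i-1$ and leaves $\frac s2$ free. No
long job fits, so one holder starts. After that, all the machines are busy.
At $11\varepsilon=s$, one long job replaces the last gate, and nothing else
happens before $\frac12$.

At $\frac12$ the half jobs complete. The holders use $5s$, so long jobs are
started until $2k-5$ of them run. There are enough machines for this. Now
the resource is fully used, and two long jobs wait.

The $i$-th holder completes at $\frac12+i\varepsilon$ and frees only
$\frac s2$. It is therefore replaced by a filler, which is later replaced by
another filler, and so on. The completions in this chain occur at the
moments $\frac12+(i+11z)\varepsilon$, $z=0,1,\dots$, so no two of the ten
chains have a completion at the same moment. Each chain starts exactly $2k$
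fillers before $\frac32$, so the fillers do not run out. The only other
completion in $(\frac12,\frac32)$ is that of the first long job, at
$1+s=\frac12+11(k+1)\varepsilon$. It lets in one of the two waiting long
jobs. The other one starts at $\frac32$, and $\cmax=\frac52$.

A better schedule uses $[0,1)$ for the long jobs, one per machine, and for
the holders and the half jobs, two per machine. This needs
$2k+2+\lceil\frac{m-11}2\rceil\le m$ machines and at most
$(2k-3)s+\frac{5s}2+\frac s4<1$ of the resource. Then the fillers run in five
rounds of $4k\le m$ jobs, and the gates run one by one. Thus
$\opt\le1+5s+s=1+\frac3k$, and the claim follows. \qed
\end{proof}

\begin{proposition}
\label{prop:three}
If $(q_1,\tau)\prec(q_2,0.34)\prec(q_3,0.51)$ for some $q_1,q_2,q_3>0$, then
the ratio is at least $\frac52-\frac2m$.
\end{proposition}

\begin{proof}
Let $D$ be a common integer multiple of $mq_1$, $2q_2$ and $q_3$. Take jobs
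of the three types with total lengths $(m-2)D$, $D$ and $D$, respectively.
As $(m-2)\tau+0.34+0.51\le1$, we have $\opt=D$. The list scheduler runs the
first type $m$ jobs at a time, then the second type in pairs, and then the
third type one by one. Hence $\cmax=\frac{m-2}mD+\frac D2+D$. \qed
\end{proof}

\begin{theorem}
\label{thm:lower}
For every $m$, every monotone criterion has a ratio of at least
$\frac52-\frac{35}m$.
\end{theorem}

\begin{proof}
For $m<24$ the bound is below $1$. For $m\ge24$ we have
$k\ge\frac{m-3}4\ge\frac{7m}{32}$, so each of the three propositions gives at
least $\frac52-\frac{35}m$. Suppose that neither Prop.~\ref{prop:one} nor
Prop.~\ref{prop:two} applies. Then $(q,\tau)\prec(\varepsilon q,s)$ and
$(q,s)\prec(\varepsilon q,0.51)$ for all $q>0$. Together with monotonicity,
this gives
\[
(1,\tau)\prec(\varepsilon,s)\prec(\varepsilon^2,0.51)\prec
(\varepsilon^2,0.34)\prec(\varepsilon^2,s)\prec(\varepsilon^3,0.51),
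\]
so Prop.~\ref{prop:three} applies. \qed
\end{proof}

\section{Approximation algorithm}
\label{sec:aa}

We now analyse the following monotone criterion, which we call
\emph{H-LPT}. Its first part is taken from Step~1 of~\cite{NPR}.
\begin{enumerate}
\item Heavy jobs come first, by non-increasing $r_i$ (ties: larger $p_i$).
\item The other jobs follow, by non-increasing $p_i$ (ties: larger $r_i$).
\end{enumerate}
We scale time so that $\opt=1$. Job $i$ \emph{runs} at $t$ if
$S_i\le t<C_i$, and it \emph{waits} at $t$ if $S_i>t$. The symbols in
Tab.~\ref{tab:notation} refer to the H-LPT schedule.

\begin{table}
\caption{Notation used in Sec.~\ref{sec:aa}}
\label{tab:notation}
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
Symbol & Meaning\\
\midrule
$S_i$, $C_i$ & Start and completion time of job $i$\\
$R(J)$ & Sum of $r_i$ over a set $J$ of jobs\\
$N(t)$, $R(t)$ & Number and total requirement of the jobs running at $t$\\
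$g(t)$ & Free resource, $1-R(t)$\\
$t_h$ & Total length of the heavy jobs\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}
\label{lem:opt}
\begin{enumerate}[label=(\alph*)]
\item $p_i\le1$ for all $i$, $\sum_ip_i\le m$, $\sum_ip_ir_i\le1$, and
$t_h\le1$.
\item If $p_i+p_\ell>1$ for all distinct $i,\ell\in J$, then $|J|\le m$ and
$R(J)\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate, as no two heavy jobs can overlap. In (b), any two jobs
of $J$ overlap in an optimal schedule. Pairwise intersecting intervals have a
common point. \qed
\end{proof}

\begin{lemma}
\label{lem:list}
\begin{enumerate}[label=(\alph*)]
\item If $N(t)<m$, then $r_i>g(t)$ for each job $i$ waiting at $t$.
\item Let job $i$ start at $t$ while a job $\ell$ that is earlier on the list
waits at $t$. Then more than $1-r_\ell$ of the resource was in use when the
scan at $t$ reached $\ell$. In particular, $r_i<r_\ell$ and $R(t)>1-r_\ell$.
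\item The heavy jobs run one after another in $[0,t_h)$, in the list order.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b), the waiting job was skipped although a machine was free, so it
lacked the resource. For (c), a completing heavy job frees a machine and
enough resource for the next heavy job, which is scanned first. \qed
\end{proof}

\subsection{The idea}

Suppose, for a contradiction, that $\cmax>\frac{11}4$. This is assumed in
Props.~\ref{prop:m}--\ref{prop:long}. Let $j$ be a job that completes last,
and write $p=p_j$, $r=r_j$ and $S=S_j$. Then $S>\frac74>t_h$, so $j$ is not
heavy and $r\le\frac12$. We will use the inequality
\begin{equation}
\label{eq:two}
\frac{1-pr}{1-r}=p+\frac{1-p}{1-r}\le2-p.
\end{equation}
Call a moment $t<S$ \emph{tight} if $g(t)<r$, and \emph{loose} otherwise. By
Lem.~\ref{lem:list}(a), all the machines are busy at loose moments.

If $p\le\frac12$, we show that, after the machines are full for the last time,
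the resource usage is not much below $\frac23$ on average. If $p>\frac12$,
each interval of loose moments has length at most $\frac12$. The danger is
then that the delays from Props.~\ref{prop:one} and~\ref{prop:two} add up. We
show that an instance does not contain enough work for both of them to be
large.

\subsection{The analysis of the algorithm}

\begin{proposition}
\label{prop:m}
There are loose moments, and $m\ge9$.
\end{proposition}

\begin{proof}
Let $T$ be the measure of the tight moments. Then $(1-r)T+pr\le1$, so
$T+p\le2$ by~\eqref{eq:two}. Thus $S-T>\frac34$. Some job runs at each tight
moment, so $m(S-T)+T+p\le m$. It follows that
$\frac{11}4<S+p\le1+(1-\frac1m)(T+p)\le3-\frac2m$. \qed
\end{proof}

Let $t_m=\sup\{t<S\colon N(t)=m\}$, and let $B$ be the set of the $m$ jobs
running just before $t_m$. At a moment $t<t_m$, at least $m-N(t)$ jobs of $B$
wait. So Lem.~\ref{lem:list}(a) gives
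\begin{equation}
\label{eq:gap}
(m-N(t))\,g(t)\le R(B)\le1\qquad\text{for } t<t_m.
\end{equation}

\begin{proposition}
\label{prop:tm}
If $t_m>t_h$, then $t_m\le1+\int_0^{t_m}R(t)\,dt\le2$.
\end{proposition}

\begin{proof}
It suffices to show that $g(t)\le N(t)/m$ for $t<t_m$ and to integrate. This
is clear if $N(t)=m$. Otherwise $g(t)<r\le\frac12$, which settles the case
$N(t)\ge\frac m2$. If $2\le N(t)<\frac m2$, then $g(t)\le\frac2m$
by~\eqref{eq:gap}. If $N(t)\le1$, then exactly one job runs and it is heavy,
because $R(t)>\frac12$. As $t_m>t_h$, this job is not in $B$. So all $m$ jobs
of $B$ wait, and $g(t)<\frac1m$. \qed
\end{proof}

\begin{proposition}
\label{prop:short}
It holds that $p>\frac12$.
\end{proposition}

\begin{proof}
Suppose that $p\le\frac12$. All the moments in $[t_m,S)$ are tight. If
$t_m\le t_h$, then $R(t)>\frac12$ on $[0,S)$, so $S\le2$ and
$\cmax\le\frac52$. Hence $t_m>t_h$. In $[t_m,S)$ no heavy job runs and
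$R(t)>\frac12$, so at least two jobs run at each moment of this interval.

Let $t_0=t_m-\int_0^{t_m}R(t)\,dt$ and $L=S-t_0$. By Prop.~\ref{prop:tm} we
have $t_0\le1$, so $L+p>\frac74$. Define $f(t)=0$ on $[t_0,t_m)$ and
$f(t)=g(t)$ on $[t_m,S)$. Note that $f\le r$. Put
\[
E=\int_{t_0}^S\bigl(f(t)-\tfrac13\bigr)dt+p\bigl(\tfrac23-r\bigr).
\]
By Lem.~\ref{lem:opt}(a),
$1\ge\int_{t_0}^S(1-f(t))\,dt+pr=\frac23(L+p)-E$. Thus $E>\frac16$.

If $r\le\frac13$, then $E\le L(r-\frac13)+p(\frac23-r)\le\frac p3\le\frac16$,
because $L\ge p$. So $r>\frac13$. For $\gamma\in[\frac13,r]$, let
$\mu(\gamma)$ be the measure of $\{t\colon f(t)>\gamma\}$. We claim that
$\mu(\gamma)>1-p$ implies
\begin{equation}
\label{eq:level}
\int_{t_0}^S\bigl(\min\{f(t),\gamma\}-\tfrac13\bigr)dt
\le\bigl(\gamma-\tfrac13\bigr)(3-2L).
\end{equation}

To see this, take $t,t'\in[t_m,S)$ with $t'-t>1-p$ and $g(t),g(t')>\gamma$.
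Suppose that all the jobs running at $t'$ also run at $t$. They are then
longer than $1-p\ge\frac12$. Lem.~\ref{lem:opt}(b), applied to them and to
$j$, gives $R(t')+r\le1$, although $t'$ is tight. So some job $i$ running at
$t'$ waits at $t$, and $r_i>\gamma$.

Among the other jobs running at $t'$, let $\ell$ complete last. Then
$r_\ell\le R(t')-r_i<1-2\gamma$. Before $S_\ell$, we have $f\le r_\ell$ by
Lem.~\ref{lem:list}(a). In $[C_\ell,S)$, each running job is either $i$ or a
job that waited at $t'$, so it requires more than $\gamma$. At least two such
jobs run. Hence $f\le1-2\gamma$ outside $[S_\ell,C_\ell)$. The integrand
in~\eqref{eq:level} is therefore at most $\gamma-\frac13$ on a set of measure
at most $1$, and at most $-2(\gamma-\frac13)$ elsewhere. This proves the
claim.

Now let $\gamma$ be the supremum of the values with $\mu>1-p$, or
$\gamma=\frac13$ if there are none. Then~\eqref{eq:level} holds, by
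continuity in the first case and trivially in the second. Moreover,
\[
\int_{t_0}^S\max\{f(t)-\gamma,0\}\,dt=\int_\gamma^r\mu(y)\,dy
\le(r-\gamma)(1-p).
\]
Adding the two bounds, we get
\[
E\le\bigl(\gamma-\tfrac13\bigr)(3-2L-p)+(r-\gamma)(1-2p)+\tfrac p3.
\]
The first term is not positive, as $2L+p=2(L+p)-p>3$. Since
$r-\gamma\le\frac16$, we obtain $E\le\frac{1-2p}6+\frac p3=\frac16$, a
contradiction. \qed
\end{proof}

From now on $\sigma=1-p<\frac12$. Let $H$ consist of $j$ and the non-heavy
jobs that precede it on the list. These jobs have length at least $p$, so
$h=R(H)\le1$ by Lem.~\ref{lem:opt}(b). The jobs that follow $j$ on the list
are \emph{minor}. A \emph{loose interval} is a maximal interval $[u,v)$ of
loose moments. It is \emph{inner} if $v<S$. Define
\[
\widehat R(t)=
\begin{cases}
R(t)+R(\{i\in H\colon t<S_i\le v\}) &
 \text{if $t$ is in an inner loose interval $[u,v)$,}\\
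R(t) & \text{if $t$ is tight.}
\end{cases}
\]

\begin{proposition}
\label{prop:loose}
Let $[u,v)$ be a loose interval.
\begin{enumerate}[label=(\alph*)]
\item No minor job starts in $[u,v)$.
\item If the interval is inner, then more than $1-r$ of the resource is in
use when the scan at $v$ reaches $j$. Moreover, $\widehat R(t)>1-r$ on
$[u,v)$.
\item $v-u\le\frac12$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Lem.~\ref{lem:list}(b).

(b) If a minor job starts at $v$, the first statement is
Lem.~\ref{lem:list}(b). Otherwise the amount in question is $R(v)$, and $v$
is tight. Now fix $t\in[u,v)$ and consider the jobs that make up this amount.
The minor ones started before $u$, so they run at $t$. Those from $H$ run at
$t$ or start in $(t,v]$. If there is a heavy one, then a heavy job with at
least the same requirement runs at $t$, by Lem.~\ref{lem:list}(c). So the
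amount is at most $\widehat R(t)$.

(c) Suppose that $v-u>\frac12$. Just before $v$, there are $m$ running jobs.
Each non-heavy one belongs to $H$ or started before $u$, so it is longer than
$\frac12$. If $v=S$, none of them is heavy. If $v<S$, at most one is heavy,
and (b), applied just before $v$, shows that a job of $H\setminus\{j\}$ starts
at $v$. In both cases, counting $j$, we have $m+1$ jobs longer than
$\frac12$. This contradicts Lem.~\ref{lem:opt}(b). \qed
\end{proof}

Let $a$ be the largest length of an inner loose interval, and let $b$ be the
length of the loose interval that ends at $S$. Each value is $0$ if there is
no such interval. Put $t_f=S-b$. We have $a,b\le\frac12$, and
$\widehat R(t)>1-r$ on $[0,t_f)$. A job of $H\setminus\{j\}$ contributes to
$\widehat R-R$ in at most one inner interval, and $j$ never does. Thus
\begin{equation}
\label{eq:hat}
\int_0^{t_f}\widehat R(t)\,dt\le\int_0^{t_f}R(t)\,dt+a(h-r).
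\end{equation}

\begin{proposition}
\label{prop:ab}
It holds that $b>\frac14>\sigma$ and $ah+b>\frac34+\sigma$. In particular,
$a>\frac14+\sigma$ and $h>\frac12$.
\end{proposition}

\begin{proof}
By~\eqref{eq:hat}, $(1-r)t_f\le1-pr+\frac12(1-r)$. So $t_f\le\frac52-p$
by~\eqref{eq:two}. As $t_f+b+p>\frac{11}4$, we get $b>\frac14$. In particular
$t_m=S$, so $S\le2$ by Prop.~\ref{prop:tm}. Hence $p>\frac34$, that is,
$\sigma<\frac14$.

Each job of $B$ is processed for at least $b$ time units after $t_f$. Indeed,
it either runs throughout $[t_f,S)$, or starts after $t_f$ and then belongs
to $H$ by Prop.~\ref{prop:loose}(a). Therefore
\begin{equation}
\label{eq:rest}
\int_0^{t_f}R(t)\,dt\le1-pr-bR(B),\qquad\int_0^{t_f}N(t)\,dt\le m(1-b).
\end{equation}
For $t<t_f$ we have $m(1-\widehat R(t))\le rN(t)+R(B)$. If $N(t)=m$, this
follows from $\widehat R(t)>1-r$. Otherwise $1-\widehat R(t)=g(t)<r$, and we
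add $N(t)g(t)\le rN(t)$ to~\eqref{eq:gap}. Integrating, we obtain
\[
t_f-\int_0^{t_f}\widehat R(t)\,dt\le r(1-b)+\frac{t_f}mR(B)\le pr+bR(B),
\]
because $1-b<p$ and $t_f/m\le\frac29<b$. With~\eqref{eq:hat}
and~\eqref{eq:rest}, this yields $t_f\le1+ah$. So
$\frac{11}4<\cmax\le2+ah+b-\sigma$. The last two inequalities of the
proposition follow from $a,b\le\frac12$ and $h\le1$. \qed
\end{proof}

\begin{proposition}
\label{prop:long}
The inequalities of Prop.~\ref{prop:ab} lead to a contradiction.
\end{proposition}

\begin{proof}
Put $\varphi=1-h<\frac12$. Let $G$ be the set of minor jobs longer than
$\sigma$, and let $R_G(t)$ be the total requirement of those running at $t$.

In an optimal schedule, all of $H$ runs throughout $[\sigma,1-\sigma)$ and
leaves only $\varphi$ to the other jobs. No heavy job can run there, so
$t_h\le2\sigma<a$. In that schedule, a job of $G$ running before $\sigma$ also
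runs at $\sigma$. A job of $G$ running at or after $1-\sigma$ also runs just
before $1-\sigma$. So $G$ never uses more than $\varphi$, and
$\sum_{i\in G}p_ir_i\le\varphi$.

Return to the H-LPT schedule, and let $I=[u,v)$ be an inner loose interval of
length $a$. Then $v>t_h$. When the scan at $v$ reaches $j$, no heavy job runs
and $H$ uses at most $h-r$. By Prop.~\ref{prop:loose}(b), minor jobs use more
than $\varphi$. They started before $u$, so they run throughout $I$ and belong
to $G$. Hence $R_G(t)>\varphi$ on $I$, and in particular
$\varphi\ge\sum_{i\in G}p_ir_i>0$. Define
\[
w(t)=\frac{N(t)}m+\frac{R_G(t)}\varphi,\qquad\text{so that}\qquad
\int_0^Sw(t)\,dt\le2.
\]

Recall that $t_m=S$, so $B$ contains no heavy job. The minor jobs of $B$ run
throughout $[t_f,S)$. As $b>\sigma$, they belong to $G$. For $i\in B$, let
$\beta_i=mr_i/\varphi$ if $i$ is minor, and $\beta_i=0$ if $i\in H$. Let
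$c_i=1/\max\{1,\beta_i\}$ and $X=[t_h,t_f)\setminus I$. We claim that
\begin{equation}
\label{eq:w}
w\ge2\ \text{ on } I,\qquad
w\ge1+\frac1m\sum_{i\in B}\beta_i\ \text{ on }[t_f,S),\qquad
w\ge\frac1m\sum_{i\in B}c_i\ \text{ on } X.
\end{equation}
The first two bounds follow from what we have just shown.

For the third, fix $t\in X$. Since $c_i\le1$, we may assume that $N(t)<m$ and
$R_G(t)<\varphi$. Let $W\neq\emptyset$ be the set of jobs of $B$ waiting at
$t$. The jobs of $B\setminus W$ run at $t$. Let $\rho=\min_{i\in W}r_i$, which
is positive by Lem.~\ref{lem:list}(a). Let $Z$ be the set of minor jobs
outside $G$ that run at $t$. They are shorter than all the jobs of $B$, so they
follow them on the list. By Lem.~\ref{lem:list}(b), each job of $Z$ requires
less than $\rho$. The moment $t$ is tight and no heavy job runs, so
\[
1-r<R(t)\le\bigl(h-r-\rho|W\cap H|\bigr)+R_G(t)+\rho|Z|.
\]
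Thus $|Z|\ge|W\cap H|+(\varphi-R_G(t))/\rho$. With
$N(t)\ge|B\setminus W|+|Z|$, we get
\begin{align*}
w(t)&\ge\frac{|B\setminus W|+|W\cap H|}m
+\Bigl(1-\frac{R_G(t)}\varphi\Bigr)\frac\varphi{m\rho}+\frac{R_G(t)}\varphi\\
&\ge\frac{|B\setminus W|+|W\cap H|}m+\min\Bigl\{1,\frac\varphi{m\rho}\Bigr\}.
\end{align*}
The first term is at least the sum of $c_i/m$ over $B\setminus W$ and
$W\cap H$. The second term is at least $c_i$ for every $i\in W\setminus H$,
and there are at most $m$ such jobs. This proves~\eqref{eq:w}.

The three sets in~\eqref{eq:w} are disjoint. If $x$ is the measure of $X$,
then
\[
2\ge2a+b+\frac1m\sum_{i\in B}(b\beta_i+xc_i).
\]
A summand with $\beta_i\le1$ is at least $x$. A summand with $\beta_i>1$ is at
least $2\sqrt{bx}\ge\sqrt x$. Hence $2\ge2a+b+\min\{x,1\}$.

However, $2a+b+1>2$, since $a+b>\frac34$ and $a>\frac14$. Moreover,
$t_f>\frac74+\sigma-b$, so $x\ge t_f-t_h-a>\frac74-\sigma-a-b$. This gives
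$2a+b+x>\frac74+a-\sigma>2$, a contradiction. \qed
\end{proof}

\begin{theorem}
\label{thm:upper}
For every $m$, list scheduling with the monotone criterion H-LPT is a
$2\frac34$-approximation algorithm. It can be implemented in $O(n\log n)$
time.
\end{theorem}

\begin{proof}
By Props.~\ref{prop:m}--\ref{prop:long}, $\cmax>\frac{11}4\opt$ is impossible.
For the running time, we use the tree known from First Fit bin
packing~\cite{Johnson}. The list is stored in the leaves of a balanced binary
tree, and each node holds the smallest requirement of a waiting job below it.
The first waiting job that fits can then be found and removed in $O(\log n)$
time. The free resource only decreases during a scan, so repeating this query
while a machine is free performs the scan. There are $n$ successful queries
and at most $n+1$ scans. Completion times are kept in a heap. \qed
\end{proof}

\section{A tight example for the earlier algorithm}
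\label{sec:ex}

We now show that H-LPT has a strictly better worst case than the algorithm
\emph{ApAlg} of~\cite{NPR}. If all the requirements are at most $\frac13$,
ApAlg works as follows. It takes the jobs by non-increasing requirement and
starts each at the first moment at which less than $\frac23$ of the resource
is used. It stops when a job cannot be started at that moment. It then
withdraws the jobs running at that moment, and from there it schedules all the
remaining jobs by LPT.

\begin{theorem}
\label{thm:tight}
There is a sequence of instances on which $\cmax/\opt$ tends to $2\frac56$ for
ApAlg and to $3$ for HRR. Hence taking the better of the two schedules has the
worst-case ratio $2\frac56$, where the supremum is taken over all~$m$.
\end{theorem}

\begin{proof}
Let $k\ge5$, $\nu=2k^2$ and $m=\nu+1$. Take $3\nu(3k-1)$ blockers of type
$(1,\frac1{3k})$ and the following \emph{narrow} jobs:
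\begin{enumerate}[label=(\roman*)]
\item Graham's example for LPT~\cite{Graham}, that is, two jobs of each length
$2\nu-1,2\nu-2,\dots,\nu$ and one more job of length $\nu$;
\item $3\nu-1$ jobs of length $1$;
\item one job of length $3\nu$.
\end{enumerate}
The requirements of the narrow jobs are positive, smaller than $\frac1{3km}$,
and strictly decreasing in the order just listed.

Put the blockers on $3k-1$ machines, and groups (ii) and (iii) on one machine
each. Divide the $18k+3$ shortest jobs of group (i) into triples, and the
others into $\nu-9k-1$ pairs of total length $3\nu+9k$. Giving each triple and
each pair a machine uses exactly $m$ machines in total. The resource is never
exceeded, so $3\nu\le\opt\le3\nu+27k$.

ApAlg runs the blockers $2k$ at a time, until $3\nu(3k-1)/(2k)$. The narrow
jobs started at that moment use less than $\frac23$, so they are withdrawn.
LPT then gives job (iii) its own machine and loads each other machine to
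$3\nu-1$ before the last job of group (i) starts. So it needs $4\nu-1$ time
units, and $\cmax/\opt\to\frac32+\frac43$.

HRR runs the blockers $3k$ at a time, which exhausts the resource until
$\nu(3k-1)/k$. Measure time from there. Group (i) forms one single job and
$\nu$ pairs of total length at most $3\nu-1$. Groups (i) and (ii) have total
length at least $m(3\nu-1)$, so the unit jobs keep every machine busy until at
least $3\nu-1$. Job (iii) thus completes no earlier than $6\nu-1$, and
$\liminf\cmax/\opt\ge1+2$. The ratio never exceeds $3$~\cite{GG}.

The last statement follows, as ApAlg is a
$2\frac56$-approximation~\cite{NPR}. \qed
\end{proof}

\section{Conclusions}
\label{sec:co}

We proved that the best ratio that monotone criteria can guarantee for all $m$
lies between $2\frac12$ and $2\frac34$. A single sort followed by list
scheduling is therefore enough to improve the log-linear guarantee
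of~\cite{NPR}. However, no monotone criterion comes close to the ratio
$\frac32+\varepsilon$ of~\cite{JR}.

The exact constant remains open, and we do not know whether our analysis of
H-LPT is tight. Theorem~\ref{thm:lower} also does not cover non-monotone
criteria, random lists, or lists in which the order of two jobs depends on the
rest of the instance. A list scheduler with a constant ratio below $\frac52$
has to use one of these options.

\end{document}
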